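# Oblivious Shuffle with Optimal Communication against a Semi-Honest $(1/2-\gamma)$ Fraction of the Shufflers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the shuffler model of differential privacy, users rely on an intermediate party to permute their reports. To reduce this trust, the reports can be secret shared among $r$ shufflers, who permute them jointly. The resharing protocol used for this purpose has cost exponential in $r$. Protocols based on sorting or switching networks instead pay a factor logarithmic in the number of reports.

We show that neither cost is necessary. For every constant $\gamma>0$, there is a protocol that shuffles $n\ge r^{O(1)}$ shared reports of $\ell\ge\log n$ bits with $O(rn\ell)$ bits of expected communication, including all preprocessing. The permutation is exactly uniform, and security is perfect against $(1/2-\gamma)r$ semi-honest shufflers. The bound is optimal up to a constant factor, because merely refreshing the shares costs $\Omega(rn\ell)$ bits. The construction uses the probabilistic method and has large constants.

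## I. Introduction

Differential privacy (DP) [1] gives accurate statistics when a trusted server holds the data. Its local version removes that trust, at a large cost in accuracy. The shuffler model [2]–[5] recovers much of the accuracy by adding a party that permutes the users' randomized reports.

Wang et al. [6] pointed out that this benefit disappears if the shuffler colludes with the server. Their protocol PEOS therefore shares each report among $r$ shufflers. The shufflers add fake reports and run an *oblivious shuffle*, whose permutation is unknown to any minority of them. More shufflers make collusion harder. However, the shuffle in PEOS, due to Laur et al. [7], takes $\binom{r}{\lfloor r/2\rfloor+1}$ rounds of resharing. In the experiments of [6], going from three shufflers to seven raises the traffic of each from 430 MB to 3.3 GB.

In this paper, we ask what it must cost to distribute the shuffler. Suppose that $t$ shufflers may collude. Each report must be spread over more than $t$ shufflers, to hide its content. It must also be moved by more than $t$ shufflers, to hide its position. Even an efficient design thus appears to need about $t^2$ steps per report. We show that a linear number suffices.

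**Theorem 1.** *There is an absolute constant $c$ such that the following holds. Let $1\le t<r/2$ and $\gamma=1/2-t/r$. For all $n\ge2$ and $\ell\ge1$, there is an oblivious shuffle of $n$ items of $\ell$ bits among $r$ shufflers that is perfectly secure against $t$ static, semi-honest corruptions. Its expected total communication is*
$$O\big(\gamma^{-c}\,r\,n\,(\ell+\log n)+r^{c}\big)\ \text{bits}.$$

For constant $\gamma$, $\ell\ge\log n$ and $n\ge r^c$, this matches the lower bound $rn\ell/2$ of Proposition 3. In that range, the average shuffler sends a constant multiple of what it received from the users, however many shufflers there are.

The proof accounts separately for moving data and for describing permutations. Our main contributions are:

- A *heavy pass*, which hides both the data and the permutation. It moves data at the optimal rate, but its permutation is expensive to set up.
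- A *light pass*, which needs only $O(r)$ permutation descriptions. It hides the data, but hides the permutation only with constant probability.
- A way to combine many light passes with a few heavy ones into one perfectly hidden permutation.

## II. Background

Logarithms are base two. A permutation $g$ acts on an array $x$ by $(g\cdot x)[g(i)]=x[i]$. Its *table* is the array $\mathrm{tab}(g)=(g(i))_i$. Note that
$$\sigma\cdot\mathrm{tab}(g)=\mathrm{tab}(g\sigma^{-1}).\tag{1}$$

### A. Shuffler-based Differential Privacy

An algorithm $\mathbf A$ is $(\epsilon,\delta)$-DP if $\Pr[\mathbf A(D)\in R]\le e^\epsilon\Pr[\mathbf A(D')\in R]+\delta$ for every event $R$ and all datasets $D,D'$ that differ in one user's value. In the shuffler model, $\mathbf A$ outputs the reports in uniformly random order. Wang et al. also mix in $n_r$ uniform fake reports, which protect a user even when the other users collude with the server.

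### B. Cryptographic Primitives

**Security.** The shufflers have private channels, local randomness and no setup. A *coalition* is a fixed set of at most $t$ shufflers that follow the protocol and pool their views. Perfect security means that the coalition's view can be simulated exactly from its own inputs and outputs, jointly with all outputs. Subprotocols may be replaced by the tasks that they realize [8].

**Additive Secret Sharing.** A string is *shared* if the shufflers hold $r$ strings whose XOR equals it. The sharing is *fresh* if it is uniform subject to this condition. Opening a fresh sharing through one shuffler costs $O(r)$ bits per bit.

**Packed Secret Sharing** [9], [10]**.** Let $\mathbb F$ have characteristic two and size at least $2r$. Let $N\ge r^2$, and call a vector in $\mathbb F^N$ a *column*. The shufflers can emulate, with perfect security, a trusted store of columns, which we call the *vault*. The vault forms linear combinations of stored columns, with public coefficients, for free. For $O(N)$ field elements, it can

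- accept a column from one shuffler,
- reveal a column to one shuffler, or
- sample a uniform column.

To implement it, pack $r-t$ entries into each polynomial of degree less than $r$. Random sharings and sharings of zero are generated $r-t$ at a time: each shuffler deals one, and a Vandermonde matrix is applied. A sharing of zero is added before anything is revealed.

**Circuit Evaluation.** The semi-honest protocol of Goyal, Polychroniadou and Song [11] evaluates any arithmetic circuit of size $S$ and depth $\Delta$ over a field of size at least $2r$. It is perfectly secure against $(1/2-\gamma)r$ corruptions and sends $O(S/\gamma)+r^{O(1)}\Delta$ field elements.

**Lemma 2.** *A Boolean circuit with $S$ gates, depth $\Delta\ge1$, and $I$ input and output bits can be evaluated on shared inputs, with freshly shared outputs, using $O(\gamma^{-1}(rI+S\log r))+r^{O(1)}\Delta$ bits.*

*Proof.* Apply [11] over a field of characteristic two and size $\Theta(r)$. Each shuffler enters its share as $O(1+I/\log r)$ field elements, and the circuit adds the shares. It extracts each bit by a trace map, using $O(\log r)$ gates, evaluates the Boolean circuit, and repacks the result. Shufflers $2,\dots,r$ enter random masks, which become their output shares. Shuffler 1 receives the masked result. ∎

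**Sorting Circuits.** Consider $n$ records of $w\ge\log n$ bits. Batcher's network [12] sorts them with $O(nw\log^2n)$ gates. Koucký and Král [13] sort them by their first $k\le(\log n)/11$ bits with $O(nwk)$ gates. Both circuits have depth polylogarithmic in $nw$.

## III. Problem Definition and Existing Techniques

### A. Problem Definition

The shufflers hold a sharing of $x\in(\{0,1\}^\ell)^n$. They must securely compute a fresh sharing of $\pi\cdot x$, where $\pi$ is uniform in $S_n$. We count all bits sent, under the usual convention that each party's transcript is prefix-free.

**Proposition 3.** *Every protocol for this task sends at least $rn\ell/2$ bits in expectation on some input.*

*Proof.* Let all input shares be zero. The output of shuffler $j$ is a uniform string of $n\ell$ bits, and it equals the XOR of the other outputs. Given the transcript of $j$, its view is independent of the joint view of the others. The string is therefore a function of that transcript, whose expected length must be at least $n\ell$. Summing over $j$ counts each bit twice. ∎

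### B. Existing Shuffles

| Method | Total communication divided by $n\ell$ |
|---|---|
| Resharing [7], as used in [6] | $O(2^r r^{3/2})$ |
| SLIDE [14], including preprocessing | $O(r^2\log n)$ |
| Sorting random keys by [15] and Lemma 2 | $O(r+\log n\log r)$ |
| Products in a non-abelian group [16] | $O(r^3)$ |
| Theorem 1 | $O(r)$ |

*Table I. Costs for $\ell=\Theta(\log n)$, constant $\gamma$, and $n\ge r^{O(1)}$.*

**Resharing.** In each round of [7], more than $t$ shufflers hold all the shares and apply a permutation that they all know. Such a set avoids a random coalition of size $t$ with probability at most $(1-t/r)^t$. This approach therefore needs exponentially many rounds whenever $t=\Omega(r)$.

**Sorting.** For constant $\gamma$, the third row of Table I is already optimal when $r=\Omega(\log n\log\log n)$. Theorem 1 is new below this range, where users greatly outnumber shufflers.

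**Group Products.** Desmedt et al. [16] securely multiply $r$ elements of any finite group using $O(r^3)$ group elements, for constant $\gamma$. Cohen et al. [17] achieve polynomial cost for every $t<r/2$. Shuffling is conjugation in the wreath product of $\{0,1\}^\ell$ with $S_n$, so these results imply shuffles of cost $r^{O(1)}n(\ell+\log n)$. We have not seen this consequence stated, but we regard it as due to those works. Our contribution is the optimal dependence on $r$.

**Recent Results.** SLIDE [14] has a linear *online* phase and guarantees output delivery, which we do not. Its preprocessing remains superlinear in both $r$ and $n$.

## IV. Shuffling with Leaky Committees

We use three absolute constants, chosen in this order: $\beta$ from Lemma 5, a sufficiently small $\eta>0$, and a sufficiently large integer $c_0$. Put $\kappa=c_0r$, and take $2\kappa\le|\mathbb F|<4\kappa$.

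In this section and the next, permutations lie in $S_N$, and a table fits in $q$ columns. *Cost* means the number of columns that the vault accepts, reveals or samples. The notation $O_\gamma$ hides a factor $\gamma^{-O(1)}$.

We make several public choices at random, such as the membership of committees. We first fix a coalition and bound failure probabilities over these choices. Section V-D then fixes choices that work for every coalition.

### A. Boxes

A committee supports three operations on data in the vault:

- *Sample* stores the table of a uniform permutation.
- *Load* turns a stored table of $g$ into a *box* for $g$.
- *Apply* uses a box to map a stored array $x$ to $g\cdot x$ or $g^{-1}\cdot x$.

A box can be applied many times without paying for its table again. The next lemma applies the three-party shuffle of [7] recursively, following the player emulation method of [17], [18].

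**Lemma 4.** *For every $0<p<1/2$, there is a distribution over committees with the following properties.*

1. *Up to a factor $(\gamma^{-1}\log(2/p))^{O(1)}$, Sample and Load cost $q$, and Apply costs the number of columns of its argument.*
2. *Given the arguments and results of the committee's operations, the coalition's view of those operations is independent of the rest of the execution.*
3. *With probability at least $1-p$, the committee is good, in which case this view is also independent of the arguments and results.*

*Proof.* A committee is a complete ternary tree whose leaves are independent uniform shufflers. A leaf is bad if it belongs to the coalition. An inner node is bad if at least two of its children are bad. A leaf receives its arguments from the vault, computes in the clear, and returns the results.

Consider a node with children $C_1,C_2,C_3$. Two children *twin* a permutation by both loading it. To apply a twinned permutation, the vault splits the argument into two random summands, gives one to each child, and adds the results.

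To load $g$, do the following for $i=1,2,3$: a child other than $C_i$ samples $\sigma_i$, and the two children other than $C_i$ twin it. Apply the three twins to $\mathrm{tab}(g)$. By (1), this gives the table of
$$\sigma_4=g\,\sigma_1^{-1}\sigma_2^{-1}\sigma_3^{-1},$$
which $C_1$ and $C_2$ twin. Apply runs the four twins in order, or their inverses in reverse order. Sample computes $\sigma_4$ for $g=\mathrm{id}$ and returns its table without twinning it.

Property 2 holds because all internal randomness is fresh. For property 3, suppose that no child except possibly $C_i$ is bad. The arguments and results of $C_i$ are determined by two of $\sigma_1,\sigma_2,\sigma_3$, independent uniform summands, and possibly $\sigma_4$ in a Load. The missing $\sigma_i$ is uniform. Hence these values are independent of $g$ in a Load, and of the result in a Sample. By induction, a node that is not bad reveals nothing.

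Each level multiplies the cost by a constant and maps the probability $b$ of being bad to $3b^2-2b^3$. This is an amplification argument in the style of Valiant [19]. While $b\ge1/4$, the gap $1/2-b$ grows by a factor of at least $11/8$. After that, $3b$ is replaced by at most $(3b)^2$. So depth $O(\log(1/\gamma)+\log\log(2/p))$ suffices. ∎

Unless stated otherwise, every box gets its own independent committee with $p=\eta$. A box with a bad committee *leaks*: we give the coalition its permutation and all of its arguments.

### B. A Sparse Graph

Both passes use the same graph. For $m$ divisible by 6, the graph $\Gamma_m$ has $m$ *roots*, $8m$ *factors* and $4m$ *checks*. Each root is adjacent to eight factors of its own. Each factor is adjacent to 24 checks, and each check to 48 factors.

Call a vertex a *$k$-hub* of a vertex set $S$ if it has $k$ paths to $S$, each of length 1, 2 or 3, with distinct first edges.

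**Lemma 5.** *There is $0<\beta\le1/2$ such that, for all large $m$ divisible by 6, the graph $\Gamma_m$ can be chosen as follows. For $k\in\{8,24\}$, every set $S$ with $|S|\le12\beta m$ has at most $2|S|/k$ $k$-hubs.*

The reason is that small subgraphs of a random graph of bounded degree are close to forests. The proof is in the appendix.

## V. Reducing the Communication

A *pass* takes a stored array $x$ and returns $g\cdot x$ for a uniform $g\in S_N$. Fix the coalition and the public choices. The pass is *safe* if the joint distribution of $g$ and the coalition's view does not depend on $x$. It is *hidden* if, in addition, $g$ is independent of that view.

### A. First Attempt: The Heavy Pass

We encode $x$ at constant rate and refresh the encoding many times. Every intermediate value is stored in its own random order.

Let $m$ be the least multiple of 6 with $m\ge\kappa$, and let $L=2\kappa$. Let $A$ be the $8m\times4m$ incidence matrix of factors and checks in $\Gamma_m$. Choose a $4m\times8m$ matrix $H$ over $\mathbb F$ of full rank with $HA=0$.

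Split the columns of $x$ into $4m$ equal parts, padding if needed. Choose $y^0$ uniformly subject to $Hy^0=x$. For $j=1,\dots,L$, choose a uniform *pad* $\rho^j_c$ for each check $c$, and set
$$y^j_i=y^{j-1}_i+\sum_{c\sim i}\rho^j_c\qquad\text{for each factor }i.\tag{2}$$
Then $Hy^L=x$. Form a network with one node for each variable, and with an edge into $y^j_i$ from each of the 25 variables on the right of (2).

Write $z_u$ for the value of node $u$. Give the node a *frame* $\phi_u\in S_N$. The nodes $y^0_i$ have the identity frame, and the nodes $y^L_i$ share one uniform frame $g$. All other frames are independent and uniform. The vault stores $\phi_u\cdot z_u$, and it samples this value directly when $u$ is a pad.

Each edge $u\to v$ has a box for $\phi_v\phi_u^{-1}$. The stored value of $y_i^j$ is the sum of the outputs of its incoming boxes. Applying $H$ to the last layer gives $g\cdot x$. One extra committee, with $p=2^{-2\kappa}$, samples the frames and computes the edge permutations using (1).

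**Proposition 6.** *There is an absolute constant $a$ such that a heavy pass on $q'$ columns costs $O_\gamma(\kappa^aq+\kappa q')$. The pass is hidden with probability at least $1-2^{-\kappa}$.*

*Proof.* There are $200mL=O(\kappa^2)$ edges, and each carries $\lceil q'/4m\rceil$ columns. Since $1/\gamma\le2r$, the frames cost $\kappa^{O(1)}q$. This proves the cost bound.

We exclude three events.

- The extra committee is bad.
- More than $\beta m$ of the $200m$ edges into some layer leak. For small $\eta$, this has probability at most $L\,2^{200m}\eta^{\beta m}\le L\,2^{-2\kappa}$.
- Some connected set of $f\ge L$ edges meets layer 0, and at least $f/4$ of its edges leak. Degrees are at most 48, so at most $48^{2f}$ connected sets of $f$ edges meet a given node. For small $\eta$, the probability is at most $8m\sum_{f\ge L}48^{2f}2^f\eta^{f/4}\le16m\,2^{-2\kappa}$.

Their total probability is at most $2^{-\kappa}$. Assume that none occurs. A leaking edge $u\to v$ reveals $\phi_v\phi_u^{-1}$ and $\phi_u\cdot z_u$. In this case we call $u$ *seen*.

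**The seen values.** The values $z_u$ are independent of the frames. They are uniform over the solutions of (2) and $Hy^0=x$. If an unseen variable occurs in exactly one remaining equation of the form (2), we may delete both. The remaining variables are then uniform over the solutions of the remaining equations.

We make such deletions for $j=L,\dots,1$. Let $X_j$ index the equations of layer $j$ that survive, with $X_{L+1}=\emptyset$. For $0\le j\le L$, let
$$Z_j=X_{j+1}\cup\{i:y^j_i\text{ is seen}\}.$$
In layer $j$, first delete each equation $i\notin Z_j$ together with $y^j_i$. Then delete equations together with unseen pads for as long as possible.

Let $Q_j$ be the set of seen pads of layer $j$. Every pad of a surviving equation is seen or occurs in another surviving equation. Hence every member of $X_j$ is a 24-hub of $X_j\cup Q_j$. Inductively $|Z_j|\le2\beta m$, and we have $X_j\subseteq Z_j$ and $|Q_j|\le\beta m$. Lemma 5 therefore gives $|X_j|\le(|X_j|+|Q_j|)/12$, that is,
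$$|X_j|\le|Q_j|/11.\tag{3}$$
This yields $|Z_{j-1}|\le2\beta m$ and continues the induction.

Every nonempty subset of $Z_0$ has a check adjacent to exactly one of its members. Otherwise all of its members would be 24-hubs of it, contrary to Lemma 5. So the rows of $A$ indexed by $Z_0$ are linearly independent. Since $HA=0$, every assignment to $(y^0_i)_{i\in Z_0}$ has the same positive number of extensions satisfying $Hy^0=x$. We may thus delete this constraint, together with the other variables of layer 0.

All seen variables remain. The remaining variables are uniform over the solutions of the surviving equations, which are homogeneous and do not involve $x$. The pass is therefore safe.

**The permutation.** Let $\mathcal E$ be the subgraph that has all nodes, all leaking edges, and all edges into $y^j_i$ for $i\in X_j$. Each surviving equation lies in one component of $\mathcal E$. So the seen values of different components are independent. Their distribution is unchanged if a fixed permutation is applied to all seen values of one component.

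The argument for (3) also applies within each component. Every seen pad has a leaking edge. Thus a component with $b$ leaking edges has at most $b+25b/11\le4b$ edges. As the third event does not occur, no component contains both a node $y^0_i$ and a node $y^L_{i'}$.

Let $R$ be the union of the components that contain a node $y^L_i$. Fix $\tau\in S_N$. Replace $\phi_u$ by $\phi_u\tau$ for all $u\in R$, and replace $z_u$ by $\tau^{-1}\cdot z_u$ for all seen $u\in R$. This preserves the joint distribution of the frames and the seen values. It leaves everything leaked unchanged, and it replaces $g$ by $g\tau$. Hence $g$ is uniform given the view. ∎

The term $\kappa q'$ is what we want. The term $\kappa^aq$ is affordable only when many arrays use the same permutation.

### B. Second Attempt: The Light Pass

Here one shuffler chooses $g$ and breaks it into $O(\kappa)$ pieces. Each piece is loaded once and used many times.

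Let $h$ be the least integer with $2^{2^h}\ge\kappa^2$. Let $m_0$ be the least multiple of 6 with $12^hm_0\ge\kappa$, and put $m_j=12^jm_0$. For large $\kappa$, we have $2/\beta\le m_0\le\kappa$ and $m_h\le2\kappa$. Put
$$\Lambda=(8\cdot24\cdot48)^h\le(4\log\kappa)^{14}.$$

**Dealing.** The *dealer* is a uniformly chosen shuffler, fixed publicly in advance. It samples $g$ and builds levels $0,\dots,h$ of permutations, which we call *symbols*. Level 0 consists of $m_0$ copies of $g$.

To form level $j+1$, it places the symbols of level $j$ on the roots of $\Gamma_{m_j}$. It writes each root, independently, as a uniformly random ordered product of its eight factors. It gives each check the product of its 48 factors in a fixed order. These factors and checks are the symbols of level $j+1$. Finally, it enters the symbols of level $h$ into the vault, and each is loaded into a box.

**Calling a symbol.** Let $u$ be a factor and $c$ an adjacent check. The equation of $c$ expresses $u$ as a word of length 48 in $c$, the other factors of $c$, and their inverses. We call this word a *route* for $u$. Each factor has 24 routes.

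A *call* applies a symbol or its inverse to an array. At level $h$, it uses the box. At level $j<h$, it applies the eight factors in turn. To apply a factor, the vault splits the current array into 24 random summands. It sends one along each route, using calls at level $j+1$, and adds the results. Inverses use the inverse words.

**The pass.** Split $x$ into $m_0/2$ equal parts. Using polynomials of degree less than $m_0$, encode them into $m_0$ shares, any $m_0/2$ of which are uniform. Apply the $i$-th symbol of level 0 to the $i$-th share, and decode. Decoding is linear, so the result is $g\cdot x$.

**Proposition 7.** *If $q\ge\Lambda$, a light pass on $q'$ columns costs $O_\gamma(\kappa q+\Lambda q')$. It is safe with probability at least $1-2^{-\kappa}$, and hidden with probability at least $0.4$.*

*Proof.* Dealing and loading cost $O_\gamma(\kappa q)$. There are $m_0\Lambda$ calls to boxes, each on $\lceil2q'/m_0\rceil$ columns. Together with the random summands, they cost $O_\gamma(\Lambda q'+\Lambda\kappa)$. This proves the cost bound.

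We define sets $D_j\subseteq P_j$ of symbols of level $j$. Informally, the coalition knows the permutations in $P_j$ and the data sent through $D_j$. Let $D_h=P_h$ be the leaking boxes. For $j<h$, use the following terms:

- A route is *blocked* if it contains a symbol of $D_{j+1}$.
- A factor is *touched* if it lies in $P_{j+1}$, or if one of its checks lies in $P_{j+1}$ or has a factor in $P_{j+1}$.

Let $D_j$ be the set of roots that have a factor with all 24 routes blocked. Let $P_j$ consist of $D_j$ and the roots with all eight factors touched. Let $\mathcal L_j$ list the values of the symbols in $P_j$ and the arguments of all calls to symbols in $D_j$. The boxes leak exactly $\mathcal L_h$.

**Simulating one level.** Fix all symbols and all call arguments of levels $0,\dots,j$. We claim that the distribution of $\mathcal L_{j+1}$ depends only on $\mathcal L_j$.

First sample all touched factors and all factors of roots in $P_j$. This needs only $\mathcal L_j$, because a root outside $P_j$ has an untouched factor, and any seven of its factors are independent and uniform. The sampled factors determine every symbol in $P_{j+1}$. They also determine every symbol on a blocked route, since all factors of its check are touched.

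Every call to $D_{j+1}$ lies on a blocked route. Its argument is thus determined by the summand that enters the route. In a call to a root outside $D_j$, each factor has an unblocked route, so the summands on its blocked routes are independent and uniform. In a call to a root in $D_j$, we know the argument and all eight factors, so we can sample every summand. This proves the claim.

By induction, $\mathcal L_h$ can be simulated from $\mathcal L_0$. The same proof applies if every $P_j$ is replaced by the whole of level $j$. In that version, $\mathcal L_h$ also determines the dealer's view.

**Safety.** For small $\eta$, we have $|D_h|\le\beta m_h$ except with probability $2^{m_h}\eta^{\beta m_h}\le2^{-\kappa}$. A factor with all routes blocked is a 24-hub of $D_{j+1}$. Lemma 5 then gives, inductively,
$$|D_j|\le|D_{j+1}|/12\le\beta m_j .$$
Hence $\mathcal L_0$ contains at most $m_0/2$ shares, and these are uniform. The second version of the simulation shows that the pass is safe, even if the dealer is corrupt.

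**Hiding.** If the dealer is honest and $P_0=\emptyset$, then $\mathcal L_0$ is empty and the pass is hidden. We bound the probability that $P_0\neq\emptyset$.

Let $I\subseteq P_j$ have size $2^j$, where $j<h$. Let $S$ be the set of members of $P_{j+1}$ within distance 3 of $I$ in $\Gamma_{m_j}$. For each root in $I$, either the root or one of its factors is an 8-hub of $S$. If $|S|<2^{j+1}\le\beta m_j$, then Lemma 5 gives $|I|\le|S|/4<|I|$, a contradiction. So $S$ has a subset of size $2^{j+1}$.

Thus, if $P_0\ne\emptyset$, there is a chain $I_0,\dots,I_h$ such that $|I_j|=2^j$, each $I_{j+1}$ is within distance 3 of $I_j$, and all boxes in $I_h$ leak. Let the constant $B$ bound the size of a ball of radius 3. There are at most $m_02^{B2^h}$ possible chains. For $\eta\le2^{-B-1}$,
$$\Pr[P_0\neq\emptyset]\le m_0(2^B\eta)^{2^h}\le m_0/\kappa^2\le0.1 .$$
The dealer is corrupt with probability less than $1/2$, which completes the proof. ∎

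Repeating the light pass until it is hidden from every coalition would take $\Omega(r)$ repetitions. The total cost would again be quadratic.

### C. Proposal: Linear Oblivious Shuffle

We cut the input into many blocks. Light passes hide the permutations of most blocks, though we do not know which. Since few blocks remain exposed, later passes can be shared by larger groups of blocks. Four rounds of heavy passes finish the job.

Pad the items so that $\ell\ge\log n$. Assume for now that $\log n>(\log\kappa)^{16}$. Let $K$ and $s_0$ be powers of two with
$$\kappa^{2a+3}\le K<2\kappa^{2a+3},\qquad 32\kappa\le s_0<64\kappa .$$
Put $N=\lceil2n/K\rceil$, $M=\lceil K/\kappa^a\rceil$ and $q=\lceil(\ell+1)/\log|\mathbb F|\rceil$. For large $\kappa$, our assumption gives $n\ge K^{11}$, $N\ge r^2$ and $q\ge\Lambda$.

The protocol uses public partitions of $K$ blocks into groups. A pass *on a group* applies one permutation to all of its blocks. Empty groups are skipped.

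**Algorithm 1 (Linear Oblivious Shuffle).**

1. Attach a shared uniform key in $[K]$ to each item. Sort by key using Lemma 2, and open the sorted keys. If some key occurs more than $N$ times, start again.
2. For each key, pad its items with dummies to a block of length $N$. Mark the dummies with a shared flag bit. Enter all shares into the vault and add them.
3. For $s=K,K/2,\dots,2s_0$, take a partition into $16s$ groups, and run six light passes on each group.
4. For each of four partitions into $M$ groups, run one heavy pass on each group.
5. Output fresh shares from the vault. Open the flags, drop the dummies, and concatenate the blocks.

### D. Security Analysis

Say that a block can be *removed* from a set of blocks if it takes part in a hidden pass in which no other block of the set takes part.

**Lemma 8.** *The committees, dealers and partitions can be fixed so that, for every coalition, all passes are safe and all $K$ blocks can be removed one at a time.*

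*Proof.* We first choose the four partitions of Step 4. Assign the blocks to groups independently and uniformly. In one partition, a given set of $s\ge2$ blocks occupies at most $s/2$ groups with probability at most
$$\binom{M}{\lfloor s/2\rfloor}\Big(\frac{s}{2M}\Big)^s\le\Big(\frac{es}{2M}\Big)^{s/2}.$$
The probability that some set of size $2\le s\le s_0$ does so in all four partitions is at most
$$\sum_{s=2}^{s_0}\Big(\frac{e^2Ks^2}{4M^2}\Big)^s\le\sum_{s\ge2}\big(O(1/\kappa)\big)^s<1 .$$
Fix partitions for which this does not happen. Every nonempty set of at most $s_0$ blocks then has a member that shares one of its four groups with no other member.

Now fix a coalition and make all other choices independently and uniformly. There are $O(K)$ passes. Except with probability $O(K)2^{-\kappa}$, all light passes are safe and all heavy passes are hidden.

Consider iteration $s$ of Step 3, and suppose that at most $s$ blocks remain after the removals allowed by earlier iterations. Reveal their groups one at a time. Call a block *unlucky* if its group contains an earlier remaining block, or if its group is new and has no hidden pass. Conditioned on the past, this has probability at most $1/16+0.6^6<1/8$.

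By stochastic domination and Hoeffding's inequality, at most $s/4$ blocks are unlucky, except with probability $e^{-s/32}\le2^{-\kappa}$. A block that cannot be removed is either unlucky or the first in a group that contains an unlucky block. Hence at most $s/2$ blocks remain.

After Step 3, at most $s_0$ blocks remain, and the heavy passes remove them one at a time. The total failure probability is $\kappa^{O(1)}2^{-\kappa}$, which is less than $2^{-r}$ for large $c_0$. There are at most $2^r$ coalitions, so some choice works for all of them. ∎

**Proposition 9.** *With these choices, Algorithm 1 is a perfectly secure oblivious shuffle.*

*Proof.* Fix a coalition. Every pass is safe and uses fresh randomness. So the pairs (view, permutation) of the passes are independent of each other and of the data. Given the view of Steps 3 and 4, the permutations of the hidden passes are independent and uniform.

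Number the blocks in order of removal. Let $g_i$ be the permutation of the hidden pass used to remove block $i$. That pass involves no later block, so these $K$ passes are distinct. Fix the permutations of all other passes.

The total permutation $\pi_i$ of block $i$ is a product that contains $g_i$ exactly once and contains none of $g_1,\dots,g_{i-1}$. Solving for $g_K,g_{K-1},\dots,g_1$ in turn shows that $(g_i)_i\mapsto(\pi_i)_i$ is a bijection. Thus $\pi_1,\dots,\pi_K$ are independent and uniform, given the view and the contents of the blocks.

The coalition also sees the sorted keys and the flags. The sorted keys reveal only how many items each block receives. Given these numbers, the assignment of items to blocks is uniform. Given the flags, the order of the real items within each block is uniform. Every permutation of the $n$ items arises from exactly one such assignment and one such choice of orders.

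Discarded attempts use independent keys. The final order is therefore uniform and independent of everything opened, and the distribution of the opened values does not depend on $x$. The output shares are fresh. ∎

### E. Communication Analysis

*Proof of Theorem 1.* First let $\log n>(\log\kappa)^{16}$. Step 3 has $O(K)$ passes, and each block takes part in $O(\log K)$ of them. By Propositions 6 and 7, Steps 3 and 4 cost
$$O_\gamma\big(K\kappa q+\Lambda Kq\log K+M\kappa^aq+\kappa Kq\big)=O_\gamma(rKq)$$
columns. Here we used that $\Lambda\log K$ is polylogarithmic in $\kappa$. Entering and leaving the vault cost $O(rKq)$ more. Each column costs $O(N\log|\mathbb F|)$ bits, and $KNq\log|\mathbb F|=O(n\ell)$. The total is $O_\gamma(rn\ell)$ bits.

The circuit of [13] in Step 1 has $O(n\ell\log r)$ gates. By Lemma 2, evaluating it costs
$$O_\gamma(rn\ell+n\ell\log^2r)+r^{O(1)}\,\mathrm{polylog}(n\ell)=O_\gamma(rn\ell)+r^{O(1)}$$
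bits. Opening the keys and flags costs $O(rn\ell)$. By a Chernoff bound, an attempt is discarded with probability at most $Ke^{-n/(3K)}\le1/2$.

Now let $\log n\le(\log\kappa)^{16}$. Attach shared uniform keys of $2\lceil\log n\rceil$ bits, and sort by Batcher's network. Open only a bit saying whether the keys are distinct, and start again if they are not. An attempt succeeds with probability at least $1/2$, and the resulting order is then uniform. The circuit has $n\ell\cdot O(\log^{32}r)$ gates, so Lemma 2 again gives $O_\gamma(rn\ell)+r^{O(1)}$ bits. ∎

### F. Discussion

We return to the setting of [6], without its encryption layer. Each user shares an $\ell$-bit report among the shufflers. Each shuffler adds uniform shares for $n_r$ fake reports. The shufflers run Theorem 1 and send their output shares to the server.

**Corollary 10.** *Consider a semi-honest coalition of the server, at most $t<r/2$ shufflers, and any set of users. Every $(\epsilon,\delta)$-DP guarantee that a trusted shuffler with $n_r$ uniform $\ell$-bit fake reports provides against the server and these users also holds against this coalition. The communication is that of Theorem 1 for $n+n_r$ items.*

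*Proof.* At least one shuffler is honest. So the coalition's shares are independent of the honest users' reports and of the fake reports, and the fake reports are uniform. By Theorem 1, the rest of its view can be simulated from the shuffled list. DP is preserved under post-processing. Uploading and delivering the shares cost $O(r(n+n_r)\ell)$ bits. ∎

The result also applies to prescribed permutations, by the shuffle-and-reveal method [20].

**Corollary 11.** *Given sharings of $x$ and of the table of a secret permutation $\sigma$, the shufflers can compute a fresh sharing of $\sigma\cdot x$ with the security and communication of Theorem 1.*

*Proof.* Shuffle the pairs $(\sigma(i),x[i])$ and open their first components. These form a uniform permutation, independent of $\sigma$ and $x$. Each shuffler moves its shares to the opened positions. ∎

By (1), secret permutations can be composed and inverted at the same cost.

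## VI. Related Work

**Secret-Shared Shuffles.** Keller and Scholl [21] permute shared data with switching networks, which have $\Theta(n\log n)$ switches. Chida et al. [22] build efficient three-party sorting from linear-cost shuffles. Chase et al. [23] and Eskandarian and Boneh [24] treat settings without an honest majority, under computational assumptions. Theorem 1 uses no such assumption.

**Committees and Leakage.** The emulation of parties by committees comes from [17], [18]. Desmedt et al. [16] analyze non-abelian protocols by percolation on planar grids. Our heavy pass also uses a percolation argument, on a network that carries data at constant rate. Its frames follow Kilian's randomization of group products [25]. Refreshing an encoding along an expander is an idea from leakage-resilient circuits [26], [27].

**Codes and Hashing.** The checks in the light pass play the role of Spielman's error-reduction codes [28], here over a non-abelian group. Obtaining independence by removing elements that have a private neighbor follows Siegel [29] and Pagh and Pagh [30]. Shuffling by a random split into blocks is due to Rao [31] and Sandelius [32].

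## VII. Conclusions

We determined the communication of oblivious shuffle against a semi-honest $(1/2-\gamma)$ fraction of the shufflers. For constant $\gamma$, $\ell\ge\log n$ and $n\ge r^{O(1)}$, it is $\Theta(rn\ell)$ bits in expectation. Shuffling shared reports thus costs the same, up to a constant factor, as sending the shares to the server.

The result is asymptotic. The public choices are shown to exist but are not constructed explicitly, and the heavy pass takes $\Omega(r)$ rounds. For a bare majority, $r=2t+1$, our bound is polynomial rather than linear in $r$. The optimal cost in that case remains open, as does the optimal cost against malicious shufflers.

## Appendix

*Proof of Lemma 5.* Start from a graph with 6 roots, 48 factors and 24 checks. Join each root to eight factors of its own, and join every factor to every check. Let $\mu=m/6$. Replace each vertex by $\mu$ copies, and each edge by an independent uniform perfect matching. The result is a simple graph with the required degrees.

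We first show that small sets span few edges. Fix $v\le\mu/3$ vertices, and let $f=\lfloor1.04v\rfloor+1$. Any $f$ specified pairs among these vertices are all edges with probability at most $(2/\mu)^f$. So the probability that some $v$ vertices span at least $f$ edges is at most
$$\binom{78\mu}{v}\binom{\binom v2}{f}\Big(\frac2\mu\Big)^f\le\Big(\frac{78e\mu}{v}\Big)^v\Big(\frac{ev}{\mu}\Big)^{1.04v}.$$
For a small constant $\alpha>0$ and all $v\le\alpha\mu$, this is at most $3^{-v}$. These bounds sum to less than 1. Fix a graph in which every set of $v\le\alpha\mu$ vertices spans at most $1.04v$ edges.

Suppose that $|S|\le12\beta m$ and that $S$ has $s=\lfloor2|S|/k\rfloor+1$ distinct $k$-hubs. Let $U$ be the union of their paths, with $v$ vertices and $f$ edges. Then
$$v\le(1+3k)s\le7|S|+73\le\alpha\mu,$$
provided that $\beta$ is small and $m$ is large.

In $U$, each chosen hub has degree at least $k$. Every other vertex outside $S$ is interior to a path, so it has degree at least 2. The remaining vertices have degree at least 1. Summing the degrees gives
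$$(k-2)s-|S|\le2f-2v\le0.08\,(1+3k)s .$$
Hence $|S|\ge(0.76k-2.08)s\ge ks/2$, because $k\ge8$. This contradicts $s>2|S|/k$. ∎
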